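# Reusing samples in non-convex stochastic optimization: heavy ball beyond the one-pass barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

To find an $\varepsilon$-stationary point of a smooth non-convex population risk in $\mathbb R^d$, the best one-pass methods use $O(\varepsilon^{-3})$ samples, and uniform convergence uses $\tilde O(d\varepsilon^{-2})$. We show that $\tilde O(\varepsilon^{-2}+\sqrt d\,\varepsilon^{-3/2})$ samples suffice when the gradient noise is bounded. For $d\le1/\varepsilon$ this is minimax optimal up to logarithms, so the problem is statistically no harder than estimating one mean. The method runs in polynomial time. It is a heavy ball iteration, with any fixed momentum and with constant, Polyak or Armijo steps, that repeatedly passes over a reweighted data set. The main tool is a reweighting rule that removes the bias caused by reusing data. We also prove that one-pass methods need $\tilde\Omega(\min\{d\varepsilon^{-2},\varepsilon^{-3}\})$ samples on the same class. Multiple passes therefore save a polynomial factor in samples whenever $d=\varepsilon^{-a}$ with $0<a<3$.

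## 1 Introduction

The problem studied here is
$$\min_{\theta\in\mathbb R^d}F(\theta)=\mathbb E_{x\sim p_x}f(\theta;x),\tag{1}$$
where $F$ may be non-convex and $p_x$ is known only through $n$ independent samples. A point $\theta$ is *$\varepsilon$-stationary* if $\|\nabla F(\theta)\|\le\varepsilon$. Given gradient estimates $g_k$, the stochastic heavy ball (SHB) method iterates
$$\theta_{k+1}=\theta_k-\gamma_kg_k+\beta(\theta_k-\theta_{k-1}),\qquad\theta_{-1}=\theta_0,\quad\beta\in[0,1).\tag{2}$$

Zhang, Shi and Gu (2026) analyze (2) with a fresh sample at each iteration, choosing $\gamma_k$ by the Polyak step size (PS) or Armijo line search (ALS). When noise persists at stationary points, their guarantees either stop at a neighborhood of stationarity or require small steps. In the latter case they are no better than the $\varepsilon^{-4}$ sample bound of SGD (Ghadimi and Lan, 2013).

PS and ALS both try to extract more from a sample than one gradient. We ask the underlying question: *how small can the population gradient be made with $n$ samples?*

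Two general answers are known. One-pass variance reduction uses $O(\varepsilon^{-3})$ samples (Fang et al., 2018), which matches the oracle lower bound of Arjevani et al. (2023). Alternatively, one can optimize the empirical risk and invoke uniform convergence of gradients, which uses $\tilde O(d\varepsilon^{-2})$ samples (Mei et al., 2018; Foster et al., 2018). To our knowledge, the minimum of the two is the best previous bound. Oracle lower bounds do not exclude an improvement, because they count accesses to the data rather than distinct samples.

The obstacle to reuse is that the iterates become dependent on the data. Conditionally on the trajectory, a training sample no longer has law $p_x$. We observe that one importance weight per sample undoes this change exactly, and that this weight is a martingale. The weight cannot be computed, but it can be tracked by online regression against a second block of data that has been exposed less. A logarithmic number of blocks, each correcting the previous one, reduces the bias to the level of sampling error.

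Table 1 lists the resulting bounds. The contributions are as follows.

- We construct an oracle that answers $T$ adaptive, bounded, $d$-dimensional queries with average squared error $\tilde O(1/n+dT/n^2)$. The usual analysis of noise addition gives order $\sqrt{dT}/n$.
- Using this oracle, SHB reaches gradient norm $\tilde O(n^{-1/2}+(d/n^2)^{1/3})$, compared with the previous $\tilde O(\min\{\sqrt{d/n},\,n^{-1/3}\})$. We also give bounds under weak growth, under differential privacy, and with $d$ replaced by the trace of the Hessian.
- We prove that one-pass methods cannot achieve this rate.

**Table 1.** Samples for an $\varepsilon$-stationary point. Logarithms and all parameters other than $d,\Lambda,\varepsilon$ are suppressed.

| Conditions | Samples | Source |
|---|---|---|
| **Earlier upper bounds** | | |
| Smooth losses, bounded variance | $\varepsilon^{-3}$ | Fang et al. (2018) |
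| Smooth losses, bounded noise | $d\varepsilon^{-2}$ | uniform convergence |
| **Reweighted reuse** | | |
| Smooth losses, weak growth | $\sqrt d\,\varepsilon^{-2}$ | Theorem 2 |
| Smooth losses, bounded noise | $\varepsilon^{-2}+\sqrt d\,\varepsilon^{-3/2}$ | Theorem 3 |
| Smooth $F$, $\operatorname{tr}\nabla^2F\le\Lambda$, bounded noise | $(1+\sqrt\Lambda)\varepsilon^{-2}$ | Theorem 4 |
| **One-pass lower bound** | | |
| Smooth losses, bounded noise | $\min\{d\varepsilon^{-2},\varepsilon^{-3}\}$ | Theorem 5 |

## 2 Preliminaries

Write $P\phi=\mathbb E_{x\sim p_x}\phi(x)$. If $\phi$ is random, it is held fixed in this expectation. All maps are measurable, $\nabla F(\theta)=P\nabla f(\theta;\cdot)$, and the deterministic initial point satisfies $F(\theta_0)-\inf F\le\Delta$. The letters $c,C$ denote positive absolute constants.

### 2.1 Step sizes for SHB

With $L$ the smoothness constant below, we allow any step-size rule satisfying
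$$0<\gamma_{\min}\le\gamma_k\le\gamma_{\max}\le\frac{(1-\beta)^2}{4L},\tag{3}$$
and we put
$$\nu=\gamma_{\max}/\gamma_{\min},\qquad D=(1-\beta)\Delta/\gamma_{\min}.$$

Constant steps qualify. So do the capped PS and ALS rules of Zhang et al. (2026), evaluated on any sample. By their Lemma 2, these rules are bounded below by
$$\min\Big\{\gamma_{\max},\frac{(1-\sqrt\beta)^2}{4c_0L}\Big\}\quad\text{and}\quad\min\Big\{\gamma_{\max},\frac{(1-\sqrt\beta)^2\omega(1-c_0)}{L}\Big\},$$
where $c_0$ and $\omega$ are their hyperparameters. With fixed hyperparameters and the largest cap allowed by (3), all three rules have $\nu=O(1)$ and $D=O(L\Delta/(1-\beta))$.

### 2.2 Assumptions and a basic bound

**Assumption 1 (Smoothness).** For every $x$, the map $\nabla f(\cdot;x)$ is $L$-Lipschitz.

**Assumption 2 (Weak growth).** For every $\theta$, $P\|\nabla f(\theta;\cdot)\|^2\le\rho\|\nabla F(\theta)\|^2+\delta$.

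**Assumption 3 (Bounded noise).** For every $\theta$ and $x$, $\|\nabla f(\theta;x)-\nabla F(\theta)\|\le G$.

Assumptions 1 and 2 form the non-convex setting of Zhang et al. (2026). Assumption 3 holds for uniformly Lipschitz losses.

The first lemma reduces optimization to controlling a sum of squared errors.

**Lemma 1.** Let $F$ be $L$-smooth and let (3) hold. For arbitrary vectors $g_k$, put $e_k=g_k-\nabla F(\theta_k)$. For every $K$, the iterates (2) satisfy
$$\sum_{k<K}\big(2\|\nabla F(\theta_k)\|^2+\|g_k\|^2\big)\le4D+2\nu\sum_{k<K}\|e_k\|^2,$$
$$L^2\sum_{k<K}\|\theta_{k+1}-\theta_k\|^2\le\frac1{16}\sum_{k<K}\|g_k\|^2.$$

All lemmas are proved in Appendix A.

## 3 General convergence with reused samples

### 3.1 A reweighting oracle

An oracle holds $n\ge16$ independent samples. It receives $\mathbb R^d$-valued functions $\phi_1,\dots,\phi_T$ one at a time and estimates each $P\phi_k$. We call the queries *adaptive with budget $B$* if both of the following hold:

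- Each $\phi_k$ is determined by the earlier answers and by outside randomness independent of the oracle's samples and coins.
- For every $x$ and every possible sequence of answers, $\sum_k\|\phi_k(x)\|^2\le B$.

Let $\ell=\log(nT)$ and $0<\kappa\le(80\ell)^{-1/2}$. Unless stated otherwise, $\kappa$ takes its largest value. Set
$$J=\lceil\log_4n\rceil,\qquad m=\lfloor n/(J+1)\rfloor,\qquad R=n^2,\qquad N=RT,$$
$$\kappa_j=2^{-j}\kappa,\qquad s_j=\frac{4\sqrt R}{m\kappa_j}\ge4,\qquad\eta_j=\frac1{ms_j^2}.$$

The oracle forms disjoint blocks $S_0,\dots,S_J$ of $m$ samples each, with initial weights $w_{j,1}\equiv1$. It spends $R$ consecutive rounds on each query. Write $\psi_t=\phi_k/\sqrt B$ when round $t$ belongs to query $k$.

In round $t$, every block computes
$$\mu_{j,t}=\frac1m\sum_{x\in S_j}w_{j,t}(x)\psi_t(x),\qquad a_{j,t}=\mu_{j,t}+s_j\zeta_{j,t},\tag{4}$$
with independent $\zeta_{j,t}\sim\mathcal N(0,I_d)$. The last block keeps unit weights. For $j<J$, the weights are updated by
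$$w_{j,t+1}(x)=\operatorname{clip}_{[0,2]}\Big(w_{j,t}(x)-\eta_j\langle a_{j,t}-a_{j+1,t},\,\psi_t(x)\rangle\Big).\tag{5}$$

The answer $\hat\phi_k$ is $\sqrt B$ times the average of $a_{0,t}$ over the rounds of query $k$. Formula (5) defines a weight for every $x$, but only the weights of the samples are stored.

### 3.2 Decoupling lemmas for the weights

Condition on the outside randomness. Let $H_t$ collect all the vectors $a_{j,t'}$ with $t'\le t$. Then $\psi_t$ and $w_{j,t}$ are functions of $H_{t-1}$.

Fix a block $j$ and one sample $x$ in it. Let $\pi_t$ be the density of $H_t$, and $\pi_t(\cdot\mid x)$ its density given $x$. Both are positive. Define the *ideal weight*
$$W_t=\frac{\pi_t(H_t)}{\pi_t(H_t\mid x)},\qquad W_0=1.$$

**Lemma 2.** The process $W_t$ is a martingale for the filtration $\sigma(x,H_t)$. For every bounded function $\varphi$,
$$\mathbb E[W_t\,\varphi(x,H_t)\mid H_t]=P\varphi(\cdot,H_t).\tag{6}$$
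Moreover, for $t\le N$,
$$\mathbb E[W_t^2\mathbf 1_{W_t>2}]+\Pr(W_t<1/2)\le\kappa_j^2/N^2.\tag{7}$$

Identity (6) says that the ideal weight decouples the sample from the history. The next lemma limits how much the history reveals. Put
$$V=1+\sum_{t=1}^N\mathbb E\,P\|\psi_t\|^2,\qquad r_t=\mathbb E[\mu_{j,t}\mid x,H_{t-1}]-\mathbb E[\mu_{j,t}\mid H_{t-1}].$$

**Lemma 3.** With sums over $1\le t\le N$,
$$\sum_t\mathbb E\|\psi_t(x)\|^2\le2V,\qquad\mathbb E(W_N-1)^2\le\frac{112V}{m^2s_j^2},$$
$$\sum_t\mathbb E\|r_t\|^2\le\frac{36V}{m^2},\qquad\sum_t\mathbb E\big\|\mu_{j,t}-\mathbb E[\mu_{j,t}\mid H_{t-1}]\big\|^2\le\frac{36V}{m}.$$

Define the bias of block $j$ and its cumulative size by
$$b_{j,t}=\mathbb E[\mu_{j,t}\mid H_{t-1}]-P\psi_t,\qquad A_j=\sum_t\mathbb E\|b_{j,t}\|^2.$$

**Lemma 4.** We have $A_J\le7V/m$, and $A_j\le A_{j+1}+300V/m$ for $j<J$.

Lemma 4 is the central step. Passing from block $j+1$ to block $j$ halves the injected noise, yet the cumulative bias grows only additively.

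**Theorem 1.** Suppose the queries are adaptive with budget $B$, and let $v=\sum_k\mathbb E\,P\|\phi_k\|^2$. Then $\hat\phi_k=\bar\mu_k+z_k$, where $z_k\sim\mathcal N(0,\tau^2I_d)$ is independent of everything determined before query $k$ is processed, and
$$\tau^2\le\frac{C\ell^2B}{\kappa^2n^2},\qquad\sum_{k=1}^T\mathbb E\|\bar\mu_k-P\phi_k\|^2\le\frac{C\ell^2}{n}\Big(v+\frac B{n^2}\Big).$$
In particular,
$$\sum_{k=1}^T\mathbb E\|\hat\phi_k-P\phi_k\|^2\le C\ell^2\Big(\frac vn+\frac{dTB}{\kappa^2n^2}\Big).\tag{8}$$

**Proof sketch.** Sum Lemma 4 over the blocks to bound the bias of block $0$. Then add the conditional variance from Lemma 3 and the Gaussian noise. Appendix B.1 has the details.

### 3.3 Sample complexity of SHB

The algorithm has three parameters: a power of two $T$, a period $q=2^p\le T$, and an offset $h_0(\theta)$. Put $h(\theta;x)=\nabla f(\theta;x)-h_0(\theta)$.

Half of the samples are reserved for the offset and the step-size rule. The rule may use these samples, the iterates and the vectors $g_k$. The other half is divided into $p+1$ equal shares. For $0\le l<p$, share $l$ runs an oracle $\mathcal O_l$ with $T/2^l$ queries and budget $2^{l+1}D$. The last share supplies *anchor* estimates, specified in each theorem.

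For $k=0,\dots,T-1$:

1. If $q$ divides $k$, let $\hat h_k$ be the anchor estimate of $Ph(\theta_k;\cdot)$. Otherwise, let $2^l$ be the largest power of two dividing $k$, and set
$$\hat h_k=\hat h_{k-2^l}+\mathcal O_l\big(h(\theta_k;\cdot)-h(\theta_{k-2^l};\cdot)\big).$$
2. Set $g_k=\hat h_k+h_0(\theta_k)$. If $\sum_{i\le k}\|g_i\|^2>8D$, halt and return $\theta_0$. Otherwise take the step (2).

If it has not halted, the algorithm returns a uniformly random iterate among $\theta_0,\dots,\theta_{T-1}$. Apart from the step-size rule, it uses $O(nT)$ gradient evaluations and polynomially many arithmetic operations.

In the next two theorems, $T$ is the least power of two with $T\ge24D/\varepsilon^2$, and $\ell=\log(nT)$.

**Theorem 2.** Let Assumptions 1 and 2 and condition (3) hold, and let $\varepsilon^2\le D$. Take $q=T$ and $h_0=0$, and let the single anchor be a plain sample average. If
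$$n\ge C\nu\ell^5\,\frac{\delta+(\rho+\sqrt d)D}{\varepsilon^2},$$
then the output is $\varepsilon$-stationary with probability at least $3/4$.

Bounded noise removes the dimension from the $\varepsilon^{-2}$ term. This is our main result.

**Theorem 3.** Let Assumptions 1 and 3 and condition (3) hold, and let $\varepsilon\le\min\{G,D/G\}$. Take $q$ to be the least power of two with $q\ge G/\varepsilon$. Take $h_0(\theta)=\nabla f(\theta;x_0)$ for a reserved sample $x_0$. Obtain the anchors from an oracle with $T/q$ queries and budget $4G^2T/q$. If
$$n\ge C\nu\ell^5\left(\frac{G^2}{\varepsilon^2}+\sqrt{\frac{d\,DG}{\varepsilon^3}}\right),$$
then the output is $\varepsilon$-stationary with probability at least $3/4$.

**Proof sketch.** The halting rule and Lemma 1 enforce the budgets. Each $g_k$ contains at most $p+1$ estimation errors, and an answer of $\mathcal O_l$ is used $2^l$ times. Theorem 1 then bounds $\sum_k\|e_k\|^2$, and Lemma 1 converts this bound into stationarity. Both theorems are proved in Appendix B.2.

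For fixed $\beta$ and $\nu$, the quantity $DG/\varepsilon^3$ is the one-pass complexity. The second term in Theorem 3 is its geometric mean with $d$. Thus, above the sampling error $G/\sqrt n$ and up to logarithms, $n$ reused samples do the work of $n^2/d$ fresh ones.

The injected noise also provides privacy. An algorithm is $\varrho$-zCDP if replacing one sample changes its output law by at most $\lambda\varrho$ in Rényi divergence of every order $\lambda>1$ (Bun and Steinke, 2016).

**Corollary 1.** In Theorem 3, replace Assumption 3 by $\|\nabla f\|\le G$, and let $0<\varrho\le1$. Use $h_0=0$, constant steps, and $\kappa=\sqrt{\varrho/(80\ell)}$. The algorithm is then $\varrho$-zCDP, and the conclusion holds whenever
$$n\ge C\ell^5\left(\frac{G^2}{\varepsilon^2}+\sqrt{\frac{d\,DG}{\varrho\,\varepsilon^3}}\right).$$

### 3.4 Replacing the dimension by the Hessian trace

The dimension enters Theorem 1 only through centered isotropic noise. The effect of such noise on $F$ is governed by the trace of the Hessian. This gives a bound that remains useful when $d\gg n$.

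**Theorem 4.** Let Assumption 3 hold and let $n\ge17$. Suppose that $F$ is $C^2$ and $L$-smooth, with $\operatorname{tr}\nabla^2F\le\Lambda$ everywhere for some $\Lambda>0$. The individual losses need not be smooth. Set
$$\Theta=\frac nG\sqrt{\frac\Delta\Lambda},\qquad T=\Big\lceil\Theta\max\Big\{L,\frac{L^2d}{\Lambda}\Big\}\Big\rceil,\qquad\gamma_k=\frac\Theta T,\qquad\beta=0.$$
Reserve one sample $x_0$, and give the others to an oracle $\mathcal O$ with budget $4G^2T$. Run (2) with
$$g_k=\nabla f(\theta_k;x_0)+\mathcal O\big(\nabla f(\theta_k;\cdot)-\nabla f(\theta_k;x_0)\big).$$
Then
$$\frac1T\sum_{k<T}\mathbb E\|\nabla F(\theta_k)\|^2\le C\log^3(nT)\,\frac{G^2+G\sqrt{\Delta\Lambda}}{n}.$$

Both $d$ and $L$ appear only inside the logarithm. The proof is in Appendix B.4.

## 4 Separation from one-pass methods

A *local method* is a possibly randomized algorithm that works in *visits*. In each visit it selects one sample $x$ and evaluates $f(\cdot;x)$ and $\nabla f(\cdot;x)$ at adaptively chosen points. It has no other access to the problem. It is *one-pass* if it never returns to an earlier sample.

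One-pass local methods include SGD, minibatch variance reduction, SHB-ALS, and SHB-PS with a fixed known lower bound on the losses. The algorithm of Section 3.3 is local but is not one-pass.

**Theorem 5.** There is an absolute constant $c>0$ with the following property. Let $\varepsilon\le cG$ and $Q\ge2$, and suppose that
$$K=\Big\lfloor c\min\Big\{\frac{L\Delta}{G\varepsilon},\ \frac d{\log(Qd)}\Big\}\Big\rfloor\ge1.$$
Consider any local method with at most $Q$ evaluations and at most $cKG^2/\varepsilon^2$ visits. There is a problem on $\mathbb R^d$, satisfying Assumptions 1 and 3 and $F(0)-\inf F\le\Delta$, on which its output is $\varepsilon$-stationary with probability at most $1/4$.

**Proof sketch.** The objective hides $K$ directions in blocks of logarithmic dimension, and they must be found in order. Each direction is covered by bounded noise, so finding it takes order $G^2/\varepsilon^2$ visits after its predecessor is found. Appendix C gives the construction.

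**Corollary 2.** Let $L=G=\Delta=1$, and consider the problems satisfying Assumptions 1 and 3, with required success probability $3/4$.

1. For $d\le1/\varepsilon$, the minimax sample complexity over all algorithms is $\tilde\Theta(\varepsilon^{-2})$.
2. For $d=\lceil\varepsilon^{-1}\log(1/\varepsilon)\rceil$, reuse achieves $\tilde O(\varepsilon^{-2})$ samples. Every one-pass local method with polynomially many evaluations needs $\Omega(\varepsilon^{-3})$.

## 5 Conclusion

For non-convex stationarity, the number of samples required can be polynomially smaller than the number of data accesses required. A reweighted heavy ball method realizes this gap. It improves on both one-pass variance reduction and uniform convergence for $1\ll d\ll n$, and it is minimax optimal up to logarithms for $d\lesssim\sqrt n$.

**Limitations and future work.** We do not prove that the term $\sqrt d\,\varepsilon^{-3/2}$ is optimal when $d\gg1/\varepsilon$. Theorem 1 controls the sum of the errors, and individual answers may be less accurate. The gain comes from the gradient estimator: PS and ALS are compatible with it but do not cause it. The arithmetic cost and the logarithms have not been optimized, and no experiments are reported.

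## A Proof of technical lemmas

### A.1 Proof of Lemma 1

Let $u_k=\theta_{k+1}-\theta_k$ and $\alpha_k=\gamma_k/(1-\beta)$, so that $\alpha_k\le(1-\beta)/(4L)$. Unrolling (2) gives $u_k=-(1-\beta)\sum_{i\le k}\beta^{k-i}\alpha_ig_i$. By Jensen's inequality,
$$\sum_{k<K}\|u_k\|^2\le\sum_{k<K}\alpha_k^2\|g_k\|^2,\tag{9}$$
which proves the second claim.

The standard auxiliary sequence $y_k=\theta_k+\frac\beta{1-\beta}u_{k-1}$ (Ghadimi et al., 2015) satisfies $y_0=\theta_0$ and $y_{k+1}=y_k-\alpha_kg_k$. Smoothness yields
$$F(y_{k+1})-F(y_k)\le-\alpha_k\langle\nabla F(\theta_k),g_k\rangle+\frac{L\beta}{1-\beta}\alpha_k\|u_{k-1}\|\|g_k\|+\frac L2\alpha_k^2\|g_k\|^2.$$
By Cauchy–Schwarz and (9), the last two terms sum to at most
$$\frac L{1-\beta}\sum_{k<K}\alpha_k^2\|g_k\|^2\le\frac14\sum_{k<K}\alpha_k\|g_k\|^2.$$
Since $2\langle\nabla F(\theta_k),g_k\rangle=\|\nabla F(\theta_k)\|^2+\|g_k\|^2-\|e_k\|^2$, we obtain
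$$\sum_{k<K}\alpha_k\big(2\|\nabla F(\theta_k)\|^2+\|g_k\|^2\big)\le4\Delta+2\sum_{k<K}\alpha_k\|e_k\|^2.$$
Dividing by $\gamma_{\min}/(1-\beta)$ proves the first claim. ∎

### A.2 Proof of Lemma 2

Integrating over the observations $a$ of round $t$ gives
$$\mathbb E[W_t\mid x,H_{t-1}]=\frac{\int\pi_t(H_{t-1},a)\,da}{\pi_{t-1}(H_{t-1}\mid x)}=W_{t-1}.$$
By Bayes' rule, the law of $x$ given $H_t$ has density $1/W_t$ with respect to $p_x$. This proves (6).

Let $S$ be the full data set, and let $S'$ be obtained by replacing $x$ with $x'$. At a fixed history, the two data sets produce the same queries and weight functions. Only the mean of $a_{j,t}$ changes, and it changes by $s_j\xi_t$, where
$$\xi_t=\frac{w_{j,t}(x')\psi_t(x')-w_{j,t}(x)\psi_t(x)}{ms_j},\qquad\|\xi_t\|^2\le\frac{8\big(\|\psi_t(x)\|^2+\|\psi_t(x')\|^2\big)}{m^2s_j^2}.\tag{10}$$
The budget gives $\sum_t\|\psi_t(\cdot)\|^2\le R$ pointwise. Hence $\sum_t\|\xi_t\|^2\le16R/(m^2s_j^2)=\kappa_j^2$.

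When the oracle runs on $S$, the likelihood ratio of $S'$ to $S$ at time $t$ is
$$\exp\sum_{i\le t}\big(\langle\xi_i,\zeta_{j,i}\rangle-\|\xi_i\|^2/2\big).$$
For every real $\lambda$, the process $\exp\sum_{i\le t}(\lambda\langle\xi_i,\zeta_{j,i}\rangle-\lambda^2\|\xi_i\|^2/2)$ has mean one. Therefore, for $\lambda\ge1$ or $\lambda\le0$,
$$\int\pi_t(\cdot\mid S')^\lambda\,\pi_t(\cdot\mid S)^{1-\lambda}\le e^{\lambda(\lambda-1)\kappa_j^2/2}.\tag{11}$$
For these $\lambda$, the function $(a,b)\mapsto a^\lambda b^{1-\lambda}$ is jointly convex. Averaging over the other samples and an independent $x'\sim p_x$ gives
$$\mathbb EW_t^\lambda\le e^{\lambda(\lambda-1)\kappa_j^2/2}.$$

Take $\lambda=1/(2\kappa_j^2)$, so that $\lambda\ge40\ell\ge20\log N$. The left side of (7) is at most
$$2^{2-\lambda}\mathbb EW_t^\lambda+2^{-\lambda}\mathbb EW_t^{-\lambda}\le6\cdot2^{-\lambda}e^{\lambda/4}\le6e^{-2\lambda/5}.$$
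Finally, $12\lambda e^{-\lambda/5}\le23$ and $e^{-\lambda/5}\le N^{-4}$. So this bound is at most $23\kappa_j^2N^{-4}\le\kappa_j^2N^{-2}$. ∎

Summed over all rounds, the right side of (7) contributes
$$\kappa_j^2/N\le16/(m^2s_j^2)\le1.\tag{12}$$

### A.3 Proof of Lemma 3

Since $\|\psi_t\|\le1$,
$$\|\psi_t(x)\|^2\le2W_{t-1}\|\psi_t(x)\|^2+\mathbf 1_{W_{t-1}<1/2}.$$
The first claim follows from (6), (7) and (12).

Let $x'\sim p_x$ be independent of the run on $S$. The chain rule for relative entropy, (10) and the first claim give
$$\iota:=\mathbb E\,\mathrm{KL}\big(\pi_N(\cdot\mid S)\,\|\,\pi_N(\cdot\mid S')\big)=\frac12\sum_t\mathbb E\|\xi_t\|^2\le\frac{12V}{m^2s_j^2}.$$
By convexity of relative entropy, the conditional mutual information satisfies $I(x;H_N\mid S\setminus x)\le\iota$. The samples are independent, so conditioning on only some of the other samples cannot increase this information. Together with the chain rule, this gives
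$$I(x;H_N)\le\iota,\qquad I(S_j;H_N)\le m\iota.\tag{13}$$

For $0<w\le2$, Taylor's theorem gives $(w-1)^2\le8(w-1-\log w)$, and the right side is nonnegative for all $w>0$. Also $\mathbb E[W_N-1-\log W_N]=I(x;H_N)$. Hence
$$\mathbb E(W_N-1)^2\le8\iota+\mathbb E[W_N^2\mathbf 1_{W_N>2}]\le\frac{112V}{m^2s_j^2}.$$

Since $\|\mu_{j,t}\|\le2$, Hoeffding's lemma shows that $a_{j,t}$ is sub-Gaussian given $H_{t-1}$, with variance proxy $s_j^2+4$ in every direction. Let $U$ be either $x$ or $S_j$. The Donsker–Varadhan inequality with linear test functions gives
$$\mathbb E\big\|\mathbb E[\mu_{j,t}\mid U,H_{t-1}]-\mathbb E[\mu_{j,t}\mid H_{t-1}]\big\|^2\le2(s_j^2+4)\,I(U;a_{j,t}\mid H_{t-1}).$$
The right sides sum to at most $3s_j^2I(U;H_N)$. The last two claims now follow from (13), because $\mu_{j,t}$ is determined by $S_j$ and $H_{t-1}$. ∎

### A.4 Proof of Lemma 4

Let $Z_t=w_{j,t}(x)-W_{t-1}$ be the tracking error. It is a function of $(x,H_{t-1})$, and $Z_1=0$.

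For a fixed history, the likelihood is a product of one factor per block, and each factor is symmetric in the samples of its block. So, given $H_{t-1}$, the blocks are independent and the samples within each block are exchangeable. Exchangeability and (6) give
$$b_{j,t}=\mathbb E[Z_t\psi_t(x)\mid H_{t-1}].\tag{14}$$

*The last block.* Here $Z_t=1-W_{t-1}$, and $(W_t-1)^2$ is a submartingale. By Jensen's inequality, the budget and Lemma 3,
$$A_J\le\mathbb E\Big[(W_N-1)^2\sum_t\|\psi_t(x)\|^2\Big]\le\frac{112RV}{m^2s_J^2}=7\kappa_J^2V\le\frac{7V}m.$$

*The other blocks.* Fix $j<J$. Write $s=s_j$, $\eta=\eta_j$ and $\Gamma_t=\langle a_{j,t}-a_{j+1,t},\psi_t(x)\rangle$. For real $y$ and $W\ge0$,
$$(\operatorname{clip}_{[0,2]}y-W)^2\le(y-W)^2+W^2\mathbf 1_{W>2}.$$
Apply this with $y=w_{j,t}(x)-\eta\Gamma_t$ and $W=W_t$. The martingale property gives $\mathbb E[Z_t(W_t-W_{t-1})]=0$, so
$$\mathbb EZ_{t+1}^2\le\mathbb EZ_t^2-2\eta\,\mathbb E[Z_t\Gamma_t]+2\eta^2\,\mathbb E\Gamma_t^2+2\,\mathbb E(W_t-W_{t-1})^2+\frac{\kappa_j^2}{N^2}.\tag{15}$$

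We first treat the cross term. Conditional independence of the blocks gives
$$\mathbb E[a_{j,t}-a_{j+1,t}\mid x,H_{t-1}]=b_{j,t}-b_{j+1,t}+r_t.$$
Combining this with (14),
$$\mathbb E[Z_t\Gamma_t]=\mathbb E\langle b_{j,t},b_{j,t}-b_{j+1,t}\rangle+\mathbb E\langle r_t,Z_t\psi_t(x)\rangle.$$
We have $Z_t^2\le4+W_{t-1}^2\mathbf 1_{W_{t-1}>2}$, so $\sum_t\mathbb E\|Z_t\psi_t(x)\|^2\le9V$ by Lemma 3, (7) and (12). By Cauchy–Schwarz and Lemma 3, the terms containing $r_t$ sum to at most $18V/m$ in absolute value. Since $2\langle b,b-b'\rangle\ge\|b\|^2-\|b'\|^2$,
$$2\sum_t\mathbb E[Z_t\Gamma_t]\ge A_j-A_{j+1}-36V/m.$$

Next, $\|\mu_{j,t}-\mu_{j+1,t}\|\le4$, and the fresh noise in $a_{j,t}-a_{j+1,t}$ has covariance $5s^2I_d$. Hence
$$\sum_t\mathbb E\Gamma_t^2\le(16+5s^2)\,2V\le12s^2V.$$
Orthogonality of martingale increments and Lemma 3 give
$$\sum_t\mathbb E(W_t-W_{t-1})^2\le\frac{112V}{m^2s^2}.$$

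Sum (15) over $t$, and use $Z_1=0$ and (12):
$$\eta(A_j-A_{j+1})\le\frac{36\eta V}m+24\eta^2s^2V+\frac{240V}{m^2s^2}.$$
With $\eta=1/(ms^2)$, this reads $A_j-A_{j+1}\le300V/m$. ∎

## B Proofs for reused samples in Section 3

### B.1 Proof of Theorem 1

Lemma 4 gives $A_0\le(300J+7)V/m$. Adding the conditional variance from Lemma 3,
$$\sum_t\mathbb E\|\mu_{0,t}-P\psi_t\|^2\le300(J+1)V/m.$$
This is linear in $V$, so we may average over the outside randomness. The average of $V$ is $1+Rv/B$.

Let $\bar\mu_k$ and $z_k$ be $\sqrt B$ times the averages of $\mu_{0,t}$ and $s_0\zeta_{0,t}$ over the rounds of query $k$. Jensen's inequality gives
$$\sum_k\mathbb E\|\bar\mu_k-P\phi_k\|^2\le\frac{300(J+1)}m\Big(v+\frac BR\Big).$$
The vector $z_k$ is built from fresh Gaussians, and $\tau^2=Bs_0^2/R=16B/(m^2\kappa^2)$. All claims follow because $J+1\le C\ell$ and $m\ge n/(C\ell)$. ∎

### B.2 Proofs of Theorems 2 and 3

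*The oracles' hypotheses.* Fix one oracle. All other samples and coins are outside randomness for it. Given them, its queries depend only on its own earlier answers. Unused queries are set to zero.

If $\theta_k$ is queried, then $\sum_{i<k}\|g_i\|^2\le8D$. Lemma 1 then gives $L^2\sum_{i<k}\|\theta_{i+1}-\theta_i\|^2\le D/2$. The queries to $\mathcal O_l$ span disjoint intervals of $2^l$ steps, and $h(\cdot;x)$ is $2L$-Lipschitz. By Cauchy–Schwarz, their squared norms sum to at most $4\cdot2^l\cdot D/2=2^{l+1}D$ for every $x$.

In Theorem 3 we have $\|h\|\le2G$, so the anchor budget holds as well. There, $q\le T$ because $G/\varepsilon\le D/\varepsilon^2$. In both theorems, the hypothesis on $n$ ensures that each share has at least $\max\{16,n/(C\ell)\}$ samples.

*Reduction to an error bound.* Let $K\le T$ be the number of vectors $g_k$ computed, and put
$$\mathcal E=\sum_{k<K}\|e_k\|^2,\qquad Y=\sum_{k<K}\|\nabla F(\theta_k)\|^2.$$
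Apply Lemma 1, appending a final step if the algorithm halted. This gives
$$2Y+\sum_{k<K}\|g_k\|^2\le4D+2\nu\mathcal E.\tag{16}$$
If $\mathcal E\le D/\nu$, the algorithm does not halt and $Y\le3D\le T\varepsilon^2/8$. In that case at most one eighth of the iterates fail to be $\varepsilon$-stationary. By Markov's inequality, it suffices to prove
$$\mathbb E\mathcal E\le D/(8\nu).\tag{17}$$

Let $\mathcal E_l$ be the sum of squared errors of $\mathcal O_l$, and let $\mathcal E_p$ be that of the anchors. Each $e_k$ is a sum of at most $p+1$ such errors. An answer at level $l$ enters at most $2^l$ of the $e_k$. Therefore
$$\mathcal E\le(p+1)\sum_{l=0}^p2^l\mathcal E_l.\tag{18}$$
For $l<p$, let $v_l$ be the quantity $v$ of Theorem 1 for $\mathcal O_l$. Then (8) gives
$$2^l\,\mathbb E\mathcal E_l\le C\ell^3\,\frac{2^lv_l}n+C\ell^5\,\frac{dT\,2^lD}{n^2}.\tag{19}$$

*Theorem 2.* Each iterate is an endpoint of at most one query at level $l$. Assumption 2 thus gives $v_l\le2\rho\,\mathbb EY+4\delta T/2^l$. The anchor satisfies $\mathbb E\mathcal E_p\le C\ell(\rho\,\mathbb EY+\delta)/n$. By (16), $Y\le2D+\nu\mathcal E$. Substituting in (18) and (19),
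$$\mathbb E\mathcal E\le C\ell^5\,\frac{T(\delta+\rho D+\rho\nu\,\mathbb E\mathcal E)}n+C\ell^6\,\frac{dT^2D}{n^2}.$$
Here $\mathbb E\mathcal E$ is finite, since the oracle queries are bounded and the anchor has finite variance. Recall that $T\le48D/\varepsilon^2$. With a large enough constant in the hypothesis on $n$, the coefficient of $\mathbb E\mathcal E$ on the right is at most $1/2$, and the other terms total at most $D/(16\nu)$. This proves (17).

*Theorem 3.* Every query has norm at most $4G$, so $2^lv_l\le16G^2T$. For the anchors, (8) gives
$$q\,\mathbb E\mathcal E_p\le C\ell^3\,\frac{G^2T}n+C\ell^5\,\frac{dT^2G^2}{qn^2}.$$
Using (18), (19), $T\le48D/\varepsilon^2$ and $G/\varepsilon\le q\le2G/\varepsilon$,
$$\mathbb E\mathcal E\le C\ell^5\frac{G^2T}n+C\ell^6\frac{dT}{n^2}\Big(qD+\frac{TG^2}q\Big)\le CD\Big(\frac{\ell^5G^2}{n\varepsilon^2}+\frac{\ell^6dDG}{n^2\varepsilon^3}\Big).\tag{20}$$
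The hypothesis on $n$ now gives (17). ∎

### B.3 Proof of Corollary 1

All query bounds used for Theorem 3 remain valid. The smaller $\kappa$ multiplies the last term of (20) by $1/\varrho$, which proves the accuracy claim.

A replaced sample belongs to at most one oracle. Given all other data and coins, the output is a function of that oracle's history. By (11), the Rényi divergence of order $\lambda>1$ is at most $\lambda\kappa^2/2\le\lambda\varrho$. Post-processing and averaging over independent coins preserve this bound. ∎

### B.4 Proof of Theorem 4

The queries have norm at most $2G$. By Theorem 1, $g_k=\nabla F(\theta_k)+\bar e_k+z_k$, where $z_k$ is independent of $\theta_k$ and
$$\sum_k\mathbb E\|\bar e_k\|^2\le C\ell^2G^2T/n,\qquad\tau^2\le C\ell^3G^2T/n^2.$$

Write $\gamma=\Theta/T$ and $y_k=\theta_k-\gamma z_k$. For a standard Gaussian vector $\zeta$,
$$\frac{\mathrm d}{\mathrm dt}\mathbb EF(\theta+\sqrt t\,\zeta)=\frac12\mathbb E\operatorname{tr}\nabla^2F(\theta+\sqrt t\,\zeta)\le\frac\Lambda2.$$
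Hence $\mathbb EF(y_k)\le\mathbb EF(\theta_k)+\gamma^2\tau^2\Lambda/2$.

Since $\gamma\le1/L$ and $\theta_{k+1}=y_k-\gamma(\nabla F(\theta_k)+\bar e_k)$,
$$\begin{aligned}F(\theta_{k+1})&\le F(y_k)-\frac\gamma2\|\nabla F(y_k)\|^2+\frac\gamma2\|\nabla F(\theta_k)+\bar e_k-\nabla F(y_k)\|^2\\&\le F(y_k)-\frac\gamma4\|\nabla F(\theta_k)\|^2+\gamma\|\bar e_k\|^2+\frac32\gamma^3L^2\|z_k\|^2.\end{aligned}$$
The choice of $T$ ensures $\gamma L^2d\le\Lambda$. Taking expectations and summing,
$$\frac1T\sum_{k<T}\mathbb E\|\nabla F(\theta_k)\|^2\le\frac{4\Delta}\Theta+\frac{C\ell^2G^2}n+8\gamma\tau^2\Lambda.$$
Finally, $\gamma\tau^2\le C\ell^3G^2\Theta/n^2$. Substituting the value of $\Theta$ completes the proof. ∎

## C Proofs for the separation in Section 4

### C.1 Proof of Theorem 5

Notation in this subsection is local. We construct the problem at unit scale and rescale at the end.

*Construction.* Let $M\ge32$ and $b=\lceil C_1\log(Qd)\rceil$, where $C_1$ is a large absolute constant. For small $c$ we have $Kb\le d$. Write $\theta=(\theta^1,\dots,\theta^K)$ with $\theta^t\in\mathbb R^b$. The losses ignore any remaining coordinates.

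Draw $u_1,\dots,u_K$ independently and uniformly from $\{\pm b^{-1/2}\}^b$. Given these, a sample is $x=(\xi_1,\dots,\xi_K)$ with $\xi_t\in\{\pm b^{-1/2}\}^b$, independent coordinates, and $\mathbb E\xi_t=u_t/M$.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Define
$$\Pi(z)=\frac z{\sqrt{1+\|z\|^2}},\qquad y_0=1,\qquad y_t=\langle u_t,\Pi(\theta^t)\rangle,$$
$$\Gamma_t=\chi(2y_{t-1})\Big[1-\chi\Big(\sum_{i\ge t}\chi(4y_i)^2\Big)\Big],$$
$$F(\theta)=\frac{\|\theta\|^2}8-\sum_{t=1}^K\chi(2y_{t-1})(1+y_t),$$
$$f(\theta;x)=F(\theta)-\sum_{t=1}^K\Gamma_t\,\langle M\xi_t-u_t,\Pi(\theta^t)\rangle.$$
Then $\mathbb E_xf=F$ and $F(0)-\inf F\le2K$. Every loss is at least $-2K-M-1$.

*Smoothness and noise.* The map $\Pi$ and its first two derivatives are bounded by absolute constants. The Hessian of $F$ is block tridiagonal with bounded blocks, so $F$ is $C$-smooth.

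At a given point, let $i$ be the largest index with $y_i>1/4$. For $t\le i$, the gate $\Gamma_t$ vanishes in a neighborhood. For $t>i+1$, the factor $\chi(2y_{t-1})$ vanishes with all its derivatives. So only the noise term $t=i+1$, if there is one, contributes to derivatives at that point.

Wherever $\sum_{i'\ge t}\chi(4y_{i'})^2\le1$, this sum has bounded gradient and a bounded block diagonal Hessian. Elsewhere $\Gamma_t$ vanishes. Hence, for an absolute constant $C_2$,
$$\|\nabla f-\nabla F\|\le C_2M,\qquad\|\nabla^2f\|\le C_2M.$$

*Large gradients.* We claim that $y_K<1/2$ implies $\|\nabla F\|>1/10$. Take the first $t$ with $y_t<1/2$, and put $z=\theta^t$. The gradient in this block is $z/4-a\,\Pi'(z)u_t$ for some $a\ge1$. With $r=\sqrt{1+\|z\|^2}$, the matrix $\Pi'(z)$ has eigenvalue $r^{-3}$ along $z$ and $r^{-1}$ orthogonally to $z$.

If $\|z\|\le1$, the block gradient has norm at least $2^{-3/2}-1/4>1/10$.

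If $\|z\|>1$, let $\vartheta\in[0,\pi]$ be the angle between $z$ and $u_t$. Since $\|\Pi(z)\|>2^{-1/2}$ and $y_t<1/2$, we have $\cos\vartheta<2^{-1/2}$, and so $\sin\vartheta\ge\cos\vartheta$. The radial component of the block gradient is $\|z\|/4-ar^{-3}\cos\vartheta$. The orthogonal component has length $ar^{-1}\sin\vartheta$. These two numbers sum to at least $1/4$, so the norm is at least $1/(4\sqrt2)>1/10$.

*Slow progress.* Count the output as one more evaluation in one more visit. Say that a point *reaches level $t$* if $y_i\ge1/8$ for some $i\ge t$. Let $\tau_t$ be the first visit that evaluates such a point, so $\tau_0=1$. Put $N_0=\lfloor M^2/256\rfloor$. We claim that
$$\Pr(\tau_{t-1}<\infty,\ \tau_t<\tau_{t-1}+N_0)\le\sqrt{K(Q+1)}\,e^{-b/512}.\tag{21}$$

Let $f_t$ be obtained from $f$ by replacing $y_t,\dots,y_K$ with zero inside every occurrence of $\chi$. The summands of index greater than $t$ disappear, and those of index $t$ combine into
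$$-\chi(2y_{t-1})\big(1+M\langle\xi_t,\Pi(\theta^t)\rangle\big).$$
Thus $f_t$ depends only on $u_1,\dots,u_{t-1}$ and $\xi_1,\dots,\xi_t$. It agrees with $f$ near every point that does not reach level $t$. Near a point with $y_{t-1}<1/8$, it does not involve $\xi_t$.

Run the method on $f_t$ in place of $f$. Stop this modified run after $N_0$ visits, counted from and including the first visit that evaluates a point with $y_{t-1}\ge1/8$. Let $E$ be the event that the modified run evaluates a point reaching level $t$. The two runs agree up to and including the choice of the first such point. So $E$ contains the event in (21).

The modified run reads $\xi_t$ from at most $N_0$ samples. We may supply these vectors in order of first use from a list of $N_0$ copies that are independent given $u_t$. Apart from this list, the run does not depend on $u_t,\dots,u_K$.

Let $\Pr_0$ be the law under which the list is uniform instead. Under $\Pr_0$, the evaluated points are independent of $u_t,\dots,u_K$. Hoeffding's inequality and a union bound give
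$$\Pr\nolimits_0(E)\le K(Q+1)e^{-b/128}.$$
The likelihood ratio of the true law to $\Pr_0$ has second moment $(1+M^{-2})^{bN_0}\le e^{b/256}$. Cauchy–Schwarz now proves (21).

Since $K\le d$, a large $C_1$ makes the sum of (21) over $t$ at most $1/4$. With probability at least $3/4$, therefore, $\tau_K>KN_0$. On that event, a method with fewer than $KN_0$ visits outputs a point with $y_K<1/8$, and hence with $\|\nabla F\|>1/10$. By averaging, the same probability bound holds for some fixed $u_1,\dots,u_K$.

*Rescaling.* Take $M=G/(10C_2\varepsilon)$, which is at least $32$ for small $c$. Replace $f$ by
$$\frac{10\varepsilon G}L\,f\Big(\frac LG\theta;x\Big).$$
The new losses are $L$-smooth, their noise is at most $G$, and the initial gap is at most $20\varepsilon GK/L\le\Delta$. The gradient threshold $1/10$ becomes $\varepsilon$. Finally, $cKG^2/\varepsilon^2<KN_0$ for small $c$. ∎

### C.2 Proof of Corollary 2

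The upper bounds follow from Theorem 3 with $\beta=0$ and $\gamma_k=1/4$. The one-pass bound follows from Theorem 5, because a one-pass method makes at most one visit per sample.

The unrestricted lower bound is the standard mean-estimation bound (see Foster et al., 2019; Arora et al., 2023). Use the loss $\theta^2/2-x\theta$ in one coordinate, where $x\in\{\pm1/2\}$ has mean $2\varepsilon$ or $-2\varepsilon$ and $\varepsilon\le1/8$. The two sets of $\varepsilon$-stationary points are disjoint. The two laws of $n$ samples have relative entropy at most $Cn\varepsilon^2$. By Pinsker's inequality, success with probability $3/4$ under both laws requires $n\ge c\varepsilon^{-2}$. ∎

## D More related works

### D.1 Sample complexity and oracle complexity

Foster et al. (2019) distinguish these two notions for convex stationarity. Arjevani et al. (2023) prove non-convex oracle lower bounds under bounded variance and mean-squared smoothness. Their $\varepsilon^{-3}$ bound for randomized methods uses dimension of order $\varepsilon^{-4}$, up to logarithms.

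Theorem 5 builds on the chain construction of Carmon et al. (2020), and on the idea of Arjevani et al. of placing noise only at the front of the chain. Peng et al. (2026) prove related finite-sum bounds under individual smoothness by dense weak hiding. The role of Theorem 5 here is to give a lower bound in the same class and the same dimensions as Theorem 3.

### D.2 Adaptive data analysis

Answering adaptive queries by adding noise goes back to Dwork et al. (2015) and Bassily et al. (2016). Lemma 3 uses information bounds of the kind developed by Russo and Zou (2016) and Feldman and Steinke (2018). Inequality (11) is Gaussian Rényi composition with a per-sample budget (Bun and Steinke, 2016; Feldman and Zrnic, 2021).

Fitting weights to noisy answers is reminiscent of private multiplicative weights (Hardt and Rothblum, 2010), where the weights live on the whole data domain. The ingredients added here are the tracking of the martingale $W_t$ and the hierarchy of blocks in Lemma 4.

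Lyu and Talwar (2024) prove lower bounds for mechanisms that must be accurate on both the sample and the population. The oracle in Section 3.1 is not required to stay close to the unweighted empirical mean.

### D.3 Private non-convex optimization

Zhou et al. (2020) use privacy to control the generalization of gradients. Arora et al. (2023) note that the resulting guarantee is no better than $(d/n)^{1/3}$. The gradient differences in Section 3.3 follow SPIDER (Fang et al., 2018), and their dyadic arrangement follows Asi et al. (2021) and Arora et al. (2023). Measuring isotropic noise by a Hessian trace, as in Theorem 4, appears for convex problems in Ma et al. (2022).

For privacy level $\epsilon_{\rm DP}$, Arora et al. obtain the population rate
$$\tilde O\big(n^{-1/3}+(\sqrt d/(n\epsilon_{\rm DP}))^{1/2}\big).$$
With $\sqrt\varrho$ of order $\epsilon_{\rm DP}$ up to logarithms, Corollary 1 gives
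$$\tilde O\big(n^{-1/2}+(\sqrt d/(n\epsilon_{\rm DP}))^{2/3}\big).$$
This improves both terms, and the second term matches their rate for the empirical risk. Lowy et al. (2024) improve the empirical rate in some regimes by using a warm start.
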